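\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{prop}[theorem]{\sc Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{example}{\sc Example}

\newcommand{\xv}{\boldsymbol x}
\newcommand{\zv}{\boldsymbol z}
\newcommand{\uv}{\boldsymbol u}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\cv}{\boldsymbol c}
\newcommand{\Dv}{\boldsymbol D}
\newcommand{\Uv}{\boldsymbol U}
\newcommand{\Zv}{\boldsymbol Z}
\newcommand{\omegav}{\boldsymbol\omega}
\newcommand{\muv}{\boldsymbol\mu}
\newcommand{\Deltav}{\boldsymbol\Delta}
\newcommand{\Sigmav}{\boldsymbol\Sigma}
\newcommand{\Lambdav}{\boldsymbol\Lambda}
\newcommand{\xb}{\overline{\xv}}
\newcommand{\zb}{\overline{\zv}}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
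\newcommand{\var}{\operatorname{Var}}

\title{Flexible Classification Machines in High Dimensions:\\
A Short Proof of the Sure Classification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large margin classifiers are often trained on data with many more variables
than observations. The FLAME family of Qiao and Zhang connects two of them,
Support Vector Machine (SVM) and Distance Weighted Discrimination (DWD). The
main theorem about this family gives, for three ranges of its parameter,
conditions under which a new observation is classified correctly with
probability tending to one as the dimension grows. We give a short and
self-contained proof. The direction is found by comparing FLAME with a
classifier that piles each class onto one value, using the inequalities of
Jensen and Cauchy--Schwarz. The intercept is found by shifting it up and down.
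Both steps hold in finite samples and for the whole family, so no limiting
optimization problem, dual problem or earlier theorem on SVM or DWD is needed.
Examples show that the conventions under which we read the theorem are
necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}
A linear classifier assigns $\xv\in\mathbb R^d$ to class $+1$ or $-1$ according
to the sign of $f(\xv)=\xv^T\omegav+\beta$. To predict its performance one has
to locate both the direction $\omegav$ and the intercept $\beta$. For Support
Vector Machine \citep[SVM;][]{cortes} and Distance Weighted Discrimination
\citep[DWD;][]{marron}, neither has a closed form. The same is true of the
Flexible Assortment Machine \citep[FLAME;][]{qz}, which moves from DWD to SVM as
a parameter $\theta$ goes from 0 to 1.

This article concerns the High-Dimensional, Low-Sample Size (HDLSS) setting,
where $d\to\infty$ and the sample sizes stay fixed. The main theorem of
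\citet[Theorem 6]{qz} says how far apart the populations must be for FLAME to
classify a new point correctly in this limit. Our purpose is to prove it more
simply.

\subsection{Motivation: Earlier Proofs and a Shorter Route}
\citet{hall} showed that rescaled HDLSS data approach two regular simplices,
and read off the behavior of SVM and DWD from this picture. \citet{ahn07} and
\citet{qiao10} relaxed the assumptions. The argument of \citet{qz} also takes
place in the limiting picture. It takes the FLAME hyperplane to be
perpendicular to the line through the centroids, solves a program in two
variables on each of three intervals of $\theta$, and analyzes the two classes
separately on the middle interval. For the outer intervals, and for the
position of a new point, it refers to earlier papers. It leaves implicit why
minimizers for the actual data are close to those for the simplices.

For the hard-margin SVM, this last step has been carried out in two ways.
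\citet{nya} expand the Lagrange dual and estimate each multiplier, while
\citet{nakayama}, in a spiked model, proves continuity of the solution map by
Berge's maximum theorem. See \citet{eya} for a study of DWD. These papers reach
settings that we do not consider, but they do not treat the FLAME family.

We avoid the step altogether by bounding the actual minimizer. Our proof has
three parts.
\begin{enumerate}
\item One chain of inequalities, \eqref{eq:chain} below, traps FLAME between
two distances: that between the affine hulls of the classes, and that between
their sample means.
\item The sign of a derivative in $\beta$ gives one formula for the intercept,
valid for all $\theta$.
\item By Chebyshev's inequality the two distances have the same limit. The
chain then collapses, and one expansion gives the result for both classes.
\end{enumerate}

The ingredients have their own history. Our comparison classifier uses the
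maximal data piling direction of \citet{ahn10}; the distance between the affine
hulls was studied by \citet{ahn12}. \citet{cm} related SVM to this direction and
to the mean difference through the Karush--Kuhn--Tucker conditions. Applying
Jensen's inequality within classes is familiar from work on neural collapse
\citep{fang}, and \citet{lyu} squeeze the SVM margin between an upper bound and
the margin of an explicit classifier. The moment calculation is that of
\citet{hall} and \citet{ahn07}, and the limiting position of the hyperplane is
the one found by \citet{qz}. Our contribution is the pair of finite-sample
bounds and the proof built on them. No result from these papers is used without
proof.

\subsection{Outlines}
Section \ref{sec:flame} defines FLAME and the comparison classifiers. Section
\ref{sec:theory} states the finite-sample bounds and the main theorem, and
Section \ref{sec:conclude} contains some final remarks. The proofs and three
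examples are in the appendix.

\section{FLAME Family}\label{sec:flame}
The training data $(\xv_i,y_i)$ consist of $n_+$ positive and $n_-$ negative
observations. After exchanging the labels if necessary, the imbalance factor
$m=n_-/n_+$ is at least 1.

\subsection{The loss function}
Given $C>0$ and $\theta\in[0,1]$, FLAME minimizes the risk
\[
R(f)=\sum_i L\{y_if(\xv_i)\}\qquad\text{subject to }\|\omegav\|\le1 .
\]
Here $y_if(\xv_i)$ is the \textit{margin} of $\xv_i$, and
\[
L(u)=\big[V(u)-\theta\sqrt C\big]_+,\qquad
V(u)=\begin{cases}2\sqrt C-Cu&\text{if }u\le 1/\sqrt C,\\
1/u&\text{if }u>1/\sqrt C.\end{cases}
\]
We call $f$ \textit{feasible} if $\|\omegav\|\le 1$. Put $k=1/\sqrt C$ and
$h=k/\theta\in[k,\infty]$. The loss is convex and nonnegative, vanishes exactly
on $[h,\infty)$, and satisfies
\begin{equation}\label{eq:slope}
L'(u)=-\max(u,k)^{-2}\qquad\text{for }u<h .
\end{equation}

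The risk is continuous and tends to infinity with $|\beta|$, uniformly over
$\|\omegav\|\le1$. So minimizers exist, and among them there is a
\textit{shortest} one, meaning one with least $\|\omegav\|$. When zero risk is
attainable there can be many minimizers. The shortest then minimizes
$\|\omegav\|$ subject to all margins being at least $h$, so its boundary is the
hard-margin SVM hyperplane.

\subsection{Mean difference and data piling}
Let $\xb_+$ and $\xb_-$ be the class means and $\Dv=\xb_+-\xb_-$. For a given
$f$, we denote the average margins of the two classes and their sum by
\[
a=f(\xb_+),\qquad b=-f(\xb_-),\qquad s=a+b=\omegav^T\Dv .
\]

Let $\rho\le\|\Dv\|$ be the distance between the affine hulls of the two
classes, and suppose that $\rho>0$. A shortest vector $\vv$ from the negative
hull to the positive hull is orthogonal to both. Hence $\vv^T\xv$ is constant on
each class, and the two constants differ by $\rho^2$. It follows that for any
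real $a'$ and $b'$, the function
\begin{equation}\label{eq:pile}
f_{a',b'}(\xv)=\frac{a'+b'}{\rho^2}\,\vv^T(\xv-\xb_-)-b'
\end{equation}
gives margin $a'$ to every positive point and margin $b'$ to every negative
point. Its direction vector has norm $|a'+b'|/\rho$.

\section{Theoretical Properties}\label{sec:theory}
Sections \ref{sec:direction} and \ref{sec:intercept} apply to any data set with
$\rho>0$. Probability enters only in Section \ref{sec:hdlss}.

\subsection{The direction}\label{sec:direction}
The first proposition comes from comparing a minimizer with the classifiers
\eqref{eq:pile}.

\begin{prop}\label{prop:direction}
A shortest minimizer satisfies
\begin{equation}\label{eq:chain}
\rho\|\omegav\|\;\le\;\min(\rho,2h)\;\le\;s\;\le\;\|\Dv\|\,\|\omegav\| .
\end{equation}
The last two inequalities hold for every minimizer.
\end{prop}

In particular $s>0$, and a shortest minimizer has
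$\cos\angle(\omegav,\Dv)\ge\rho/\|\Dv\|$. Thus its direction and its length are
nearly determined once $\rho$ is close to $\|\Dv\|$.

\subsection{The intercept}\label{sec:intercept}
Given the direction, the intercept is determined by $b$, since
$f(\xv)=\omegav^T(\xv-\xb_-)-b$. Let
\[
\varepsilon=\max_i|\omegav^T(\xv_i-\xb_{y_i})|,\qquad
\gamma_0=\frac{\sqrt m}{1+\sqrt m},
\]
so that each margin is within $\varepsilon$ of its class average.

\begin{prop}\label{prop:intercept}
If $\rho\ge(1+\sqrt m)k$, then every minimizer satisfies
\[
\big|b-\min(h,\gamma_0s)\big|\le\varepsilon+(s-2h)_+ .
\]
\end{prop}

The two candidates for $b$ are easy to interpret. At $\gamma_0s$ the two classes
pull equally hard on the intercept, and at $h$ the majority class stops pulling.

\subsection{High-dimensional, low-sample size asymptotics}\label{sec:hdlss}
Now let $d\to\infty$ with $n_+$ and $n_-$ fixed. The populations have means
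$\muv_\pm$ and covariance matrices $\Sigmav_\pm=\Uv_\pm\Lambdav_\pm\Uv_\pm^T$,
with $\Uv_\pm$ orthogonal and $\Lambdav_\pm$ diagonal. Let $\xv_0^+$ and
$\xv_0^-$ be new points from the two populations. All observations are
independent. The assumptions are those of \citet{qz}, written more compactly.

\begin{assumption}\label{as:1}
An observation from class $\pm1$ has the form
$\muv_\pm+\Uv_\pm\Lambdav_\pm^{1/2}\Zv$, where the entries of $\Zv$ are
independent, with mean 0, variance 1 and fourth moments at most a constant $M$.
Moreover, $\tr(\Sigmav_\pm^2)/(\tr\Sigmav_\pm)^2\to0$.
\end{assumption}

\begin{assumption}\label{as:2}
For constants $\mu\ge0$ and $\sigma,\tau>0$,
\[
d^{-1}\|\muv_+-\muv_-\|^2\to\mu^2,\qquad
d^{-1}\tr\Sigmav_+\to\sigma^2,\qquad d^{-1}\tr\Sigmav_-\to\tau^2 .
\]
\end{assumption}

Let $\nu=(\mu^2+\sigma^2/n_++\tau^2/n_-)^{1/2}$. The next proposition is the
only probabilistic input.

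\begin{prop}\label{prop:moments}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and divide all observations by
$\sqrt d$. Then the distances between them are $O_P(1)$ and, in probability,
\begin{gather*}
\rho\to\nu,\qquad\|\Dv\|\to\nu,\qquad
\max_i|\Dv^T(\xv_i-\xb_{y_i})|\to0,\\
\Dv^T(\xv_0^+-\xb_-)\to\mu^2+\tau^2/n_-,\qquad
\Dv^T(\xv_0^--\xb_-)\to\tau^2/n_- .
\end{gather*}
\end{prop}

We allow $\theta$ to be any sequence in $[0,1]$ indexed by $d$. The parameter
$C$ may be any positive constant or, more generally, any sequence with
\begin{equation}\label{eq:C}
\liminf_{d\to\infty}\ \nu\sqrt{dC}>1+\sqrt m .
\end{equation}
The three intervals of $\theta$ are
\[
I_1=\Big[0,\frac{1+m^{-1/2}}{\nu\sqrt{dC}}\Big),\qquad
I_2=\Big[\frac{1+m^{-1/2}}{\nu\sqrt{dC}},\frac2{\nu\sqrt{dC}}\Big),\qquad
I_3=\Big[\frac2{\nu\sqrt{dC}},1\Big],
\]
and the corresponding threshold is
\[
K=\begin{cases}
\sqrt m\,\sigma^2/n_+-\tau^2/n_-&\text{if }\theta\in I_1,\\
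T-\tau^2/n_-&\text{if }\theta\in I_2,\\
\sigma^2/n_+-\tau^2/n_-&\text{if }\theta\in I_3,
\end{cases}
\]
where
\[
T=\bigg(\frac1{2\theta\sqrt{dC}}+
\sqrt{\frac1{4\theta^2dC}+\frac{\sigma^2}{n_+}}\bigg)^2-\frac{\sigma^2}{n_+}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold, with $C$ and $\theta$ as above.
Take any FLAME minimizer when $\theta\in I_1\cup I_2$, and a shortest one when
$\theta\in I_3$. As $d\to\infty$,
\begin{itemize}
\item the probability of classifying $\xv_0^+$ correctly tends to $1$ if
$\mu^2>K$, and to $0$ if $\mu^2<K$;
\item the probability of classifying $\xv_0^-$ correctly tends to $1$ if
$K\ge0$ and $\mu>0$.
\end{itemize}
If $K$ varies with $d$, the three conditions on it mean $\mu^2>\limsup K$,
$\mu^2<\liminf K$, and $K\ge0$ for all large $d$.
\end{theorem}

Theorem \ref{thm:main} is Theorem 6 of \citet{qz}, with the same intervals and
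thresholds. Their hypotheses $\mu^2>K>0$ and $K>0$ are slightly weakened. Three
points in their statement have to be made precise, since it is false otherwise.

First, a minimizer has to be chosen on $I_3$. Their derivation chooses the SVM
hyperplane, as the shortest minimizer does. Example \ref{ex:tie} shows that an
arbitrary choice fails. Second, they state that the probability for $\xv_0^+$
tends to 0 ``otherwise''. This has to mean $\mu^2<K$: the limit is 1 when
$K\le0$ and $\mu^2>K$, and it can be $1/2$ when $\mu^2=K$ (Example
\ref{ex:equal}). Third, their derivation takes $C$ to be large. Condition
\eqref{eq:C} says how large, and holds automatically for constant $C$. Example
\ref{ex:C} shows that the bound $1+\sqrt m$ cannot be lowered for imbalanced
data.

\section{Conclusion and Discussion}\label{sec:conclude}
The sure classification theorem reduces to two deterministic bounds and the
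fact that $\rho$ and $\|\Dv\|$ have the same limit. The three intervals are the
three branches of a single expression, \eqref{eq:gamma} below.

The bound on the angle is not special to FLAME. For any convex loss, Jensen's
inequality gives $R(f_{a,b})\le R(f)$. A shortest minimizer must therefore have
$\|\omegav\|\le|s|/\rho$, for otherwise $f_{a,b}$ would be a shorter one. Hence
$|\cos\angle(\omegav,\Dv)|\ge\rho/\|\Dv\|$ whenever $\omegav\ne\boldsymbol0$.
For such losses, only the orientation and the intercept remain to be found in
the HDLSS limit.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof to Proposition \ref{prop:direction}}
The last inequality is Cauchy--Schwarz. For the middle one, suppose that
$a+b<\min(\rho,2h)$. Then one of $a$ and $b$ is less than $h$. Increase that one
to obtain a pair with $a'+b'=\rho$. The classifier $f_{a',b'}$ is feasible. By
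\eqref{eq:slope} and Jensen's inequality,
\[
R(f_{a',b'})=n_+L(a')+n_-L(b')<n_+L(a)+n_-L(b)\le R(f),
\]
a contradiction. The first inequality is the constraint $\|\omegav\|\le1$ if
$\rho\le2h$. If $\rho>2h$, then $f_{h,h}$ is a feasible classifier with zero
risk and norm $2h/\rho$, so a shortest minimizer has $\|\omegav\|\le2h/\rho$.
\hfill$\square$

\subsection*{Proof to Proposition \ref{prop:intercept}}
Let $q=\gamma_0s$ and $p=s-q$, so that $n_+/p^2=n_-/q^2$. By \eqref{eq:chain},
$q\ge s/2\ge k$ and $p>0$. If $R(f)=0$, then $a,b\ge h$. Hence $q\ge h$ and
$0\le b-h\le s-2h$, as required.

Now let $R(f)>0$. We show that $|b-\min(h,q)|\le\varepsilon$, by excluding three
cases in which a small change of $\beta$ would lower the risk. The rates below
are one-sided derivatives computed from \eqref{eq:slope}; note that the slopes
of $L$ at any $u>0$ are at most $u^{-2}$ in absolute value.
\begin{enumerate}
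\item Suppose that $b<\min(h,q)-\varepsilon$. The margins of the negative class
are below $\min(h,q)$, and those of the positive class are above $p$. When
$\beta$ decreases, the loss of the negative class falls at a rate of at least
$n_-/q^2$, while that of the positive class rises at a rate less than $n_+/p^2$.

\item Suppose that $b>h+\varepsilon$. The margins of the negative class are
above $h$, so all the risk comes from the positive class, and a small increase
of $\beta$ lowers it.

\item Suppose that $q<h$ and $b>q+\varepsilon$. Then $s\le2q<2h$, so $s\ge\rho$
by \eqref{eq:chain}, and $k\le p\le q<h$. The margins of the positive class are
below $p$, and those of the negative class are above $q$. When $\beta$
increases, the loss of the positive class falls at a rate of at least $n_+/p^2$,
while that of the negative class rises at a rate less than $n_-/q^2$.
\hfill$\square$
\end{enumerate}

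\subsection*{Proof to Proposition \ref{prop:moments}}
Let $\Deltav=(\muv_+-\muv_-)/\sqrt d$, and let $\zv_i$ run over the rescaled
observations, old and new, each centered at its population mean. The assumptions
give $\eta:=\max_\pm d^{-2}\tr(\Sigmav_\pm^2)\to0$. Writing $\Sigmav_i$ for the
population covariance matrix of observation $i$, we have, for $i\ne j$,
\begin{gather*}
\E\|\zv_i\|^2=d^{-1}\tr\Sigmav_i,\qquad \var\|\zv_i\|^2\le M\eta,\\
\E(\zv_i^T\zv_j)^2=d^{-2}\tr(\Sigmav_i\Sigmav_j)\le\eta,\qquad
\E(\Deltav^T\zv_i)^2=d^{-1}\Deltav^T\Sigmav_i\Deltav\le\|\Deltav\|^2\sqrt\eta .
\end{gather*}
By Chebyshev's inequality, the Gram matrix of $\Deltav$ and the $\zv_i$
converges in probability to a diagonal matrix. Its entries are $\mu^2$ for
$\Deltav$, $\sigma^2$ for positive points and $\tau^2$ for negative points. All
claims except the one about $\rho$ follow by expanding inner products, since
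\begin{gather*}
\Dv=\Deltav+\zb_+-\zb_-,\qquad \xv_i-\xb_{y_i}=\zv_i-\zb_{y_i},\\
\xv_0^+-\xb_-=\Deltav+\zv_0^+-\zb_-,\qquad \xv_0^--\xb_-=\zv_0^--\zb_- .
\end{gather*}

A vector from the negative hull to the positive hull has the form
$\Deltav+\sum_iy_ic_i\zv_i$, where the $c_i$ sum to 1 over each training class.
Uniformly in $\cv=(c_i)$, its squared length is $Q(\cv)+o_P(1)(1+\|\cv\|^2)$,
where
\[
Q(\cv)=\mu^2+\sigma^2\sum_{y_i=+1}c_i^2+\tau^2\sum_{y_i=-1}c_i^2\ \ge\ \nu^2
\]
by Cauchy--Schwarz. As $\sigma,\tau>0$, the ratio $(1+\|\cv\|^2)/Q(\cv)$ is
bounded. Therefore $\{1-o_P(1)\}\nu^2\le\rho^2\le\|\Dv\|^2$, and $\rho\to\nu$.
\hfill$\square$

\subsection*{Proof to Theorem \ref{thm:main}}
Divide the observations and $\beta$ by $\sqrt d$, and replace $C$ by $dC$. This
multiplies $R$ by $\sqrt d$ and does not change the classification rule. In the
new units $k=1/\sqrt{dC}$ and $h=1/(\theta\sqrt{dC})$, and $I_1$, $I_2$, $I_3$
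correspond to $h/\nu>\gamma_0$, to $1/2<h/\nu\le\gamma_0$ and to $h/\nu\le1/2$.
By \eqref{eq:C} and Proposition \ref{prop:moments}, $\rho\ge(1+\sqrt m)k$ with
probability tending to 1. We write $X\sim Y$ for $X/Y\to1$ in probability.

\medskip\noindent\textit{Direction.}
Since $\rho$ and $\|\Dv\|$ both tend to $\nu$, the chain \eqref{eq:chain} gives
\begin{equation}\label{eq:collapse}
s\sim\nu\|\omegav\|\sim\min(\nu,2h).
\end{equation}
On $I_1\cup I_2$, where $2h>\nu$, the constraint $\|\omegav\|\le1$ takes the
place of the first inequality of the chain, so any minimizer will do. Because
$\omegav^T\Dv=s$,
\[
\Big\|\frac{\omegav}s-\frac{\Dv}{\|\Dv\|^2}\Big\|^2
=\frac{\|\omegav\|^2}{s^2}-\frac1{\|\Dv\|^2}=o_P(1).
\]
Thus, for any random vector $\uv$ with $\|\uv\|=O_P(1)$,
\begin{equation}\label{eq:dir}
\nu^2\omegav^T\uv/s=\Dv^T\uv+o_P(1).
\end{equation}

\noindent\textit{Intercept.}
By \eqref{eq:dir} and Proposition \ref{prop:moments}, $\varepsilon/s=o_P(1)$. By
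\eqref{eq:collapse}, $(s-2h)_+/s=o_P(1)$. Dividing the bound of Proposition
\ref{prop:intercept} by $s$ and using \eqref{eq:collapse} once more, we get
\begin{equation}\label{eq:gamma}
b/s=\gamma+o_P(1),\qquad
\gamma=\min\big\{\max(h/\nu,\,1/2),\ \gamma_0\big\}.
\end{equation}
So $\gamma$ equals $\gamma_0$, $h/\nu$ and $1/2$ on $I_1$, $I_2$ and $I_3$.

\medskip\noindent\textit{New points.}
Recall that $f(\xv)=\omegav^T(\xv-\xb_-)-b$. By \eqref{eq:dir},
\eqref{eq:gamma} and Proposition \ref{prop:moments},
\begin{equation}\label{eq:score}
\nu^2f(\xv_0^+)/s=S+o_P(1),\qquad \nu^2f(\xv_0^-)/s=S-\mu^2+o_P(1),
\end{equation}
where $S=\mu^2+\tau^2/n_--\gamma\nu^2=(1-\gamma)\nu^2-\sigma^2/n_+$. We claim
that
\[
S=(1-\alpha)(\mu^2-K)\qquad\text{for some }\alpha\in[1/6,\gamma_0].
\]
On $I_1$ and $I_3$ this holds with $\alpha=\gamma$, as $\gamma/(1-\gamma)$ is
$\sqrt m$ and 1 respectively. On $I_2$, let $r=h/2+\sqrt{h^2/4+\sigma^2/n_+}$,
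so that $r^2-hr=\sigma^2/n_+$ and $\nu^2-r^2=\mu^2-K$. Then
\[
S=\nu^2-h\nu-(r^2-hr)=\Big(1-\frac h{\nu+r}\Big)(\nu^2-r^2),
\]
and $\alpha=h/(\nu+r)$ lies in $(1/6,1/2)$ because $\nu/2<h<\nu$ and
$h<r<2\nu$. This proves the claim.

Since $s>0$, the first part of the theorem now follows from \eqref{eq:score}. So
does the second, because $S-\mu^2=-\alpha\mu^2-(1-\alpha)K\le-\mu^2/6$ when
$K\ge0$. \hfill$\square$

\subsection*{Additional examples}
These examples justify the conventions in Theorem \ref{thm:main} and play no
part in its proof. We keep the rescaled units.

\begin{example}[Arbitrary minimizers on $I_3$]\label{ex:tie}
Fix $C$ and $\theta>0$, so that $h\to0$. With probability tending to 1, the
classifier $f=f_{h,\rho-h}$ has zero risk and is a minimizer. It has
$\|\omegav\|=1$ and $s=\rho$, so \eqref{eq:dir} holds, but $b/s\to1$. Hence
$\nu^2f(\xv_0^+)/s\to-\sigma^2/n_+$. This minimizer misclassifies $\xv_0^+$ with
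probability tending to 1, however large $\mu$ is.
\end{example}

\begin{example}[Equality]\label{ex:equal}
Let $n_+=n_-=1$, $\theta=0$ and $C=1$. Before rescaling, let the coordinates be
independent, with law $N(1,2)$ in the positive class and $N(0,1)$ in the
negative class. Then $\mu^2=K=1$. Here $\rho=\|\Dv\|$ and $\varepsilon=0$. By
Propositions \ref{prop:direction} and \ref{prop:intercept}, with probability
tending to 1 the boundary is the perpendicular bisector of the two training
points. The point $\xv_0^+$ is then correctly classified when
$d\|\xv_0^+-\xb_-\|^2-d\|\xv_0^+-\xb_+\|^2>0$. This is a sum of $d$ independent
copies of one variable with mean 0 and finite positive variance, so the
probability tends to $1/2$.
\end{example}

\begin{example}[Small $C$]\label{ex:C}
Let $\theta=0$, $m>1$ and $K>0$, and choose $C$ so that $\nu\sqrt{dC}$ equals a
constant $c<1+\sqrt m$. With $u_i$ denoting the margins, the equation
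$\partial R/\partial\beta=0$ reads
\[
\sum_{y_i=-1}\max(u_i,k)^{-2}=\sum_{y_i=+1}\max(u_i,k)^{-2}\le n_+/k^2 .
\]
Thus some negative point has margin at least $\sqrt m\,k$, and
$b\ge\sqrt m\,k-\varepsilon$. Relations \eqref{eq:collapse} and \eqref{eq:dir}
do not depend on \eqref{eq:C}, so $b/s\ge\sqrt m/c-o_P(1)$ and
\[
\nu^2f(\xv_0^+)/s\le(1-\gamma_0)(\mu^2-K)-(\sqrt m/c-\gamma_0)\nu^2+o_P(1).
\]
Since $\sqrt m/c>\gamma_0$, the point $\xv_0^+$ is misclassified with
probability tending to 1 when $\mu^2$ is slightly larger than $K$.
\end{example}

\end{document}
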